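# Computational Limits of Gaussian Process Error Bounds with Unknown Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for Gaussian process regression can be made robust to unknown lengthscales by computing a credible box for the lengthscales and guarding against its worst corner. We show that, under the planted clique conjecture, no polynomial-time method can make error bounds both valid and informative in general, even when the data are drawn from the assumed model. We consider the Gaussian kernel with independent lengthscales from a fixed hyperprior, which may be uniform on an arbitrarily short interval. We construct $N$ measurement inputs and a test input at which a credible box yields a valid error bound of size $N^{-c}$. At the same input, every valid bound computed in polynomial time, whatever its form, is asymptotically at least as wide on average as the bound that ignores the data. Likewise, valid lower bounds for the lengthscales computed in polynomial time leave the posterior variance at its prior value. For unbounded hyperpriors such as the log-normal, $c$ can be any number below $1/8$.

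## 1. Introduction

Gaussian processes (GPs) are attractive for safety-critical learning because each prediction comes with a posterior variance, from which an error bound can be derived (Srinivas et al., 2012; Lederer et al., 2019). Such a bound must contain the unknown function with the promised probability. It should also be narrow, since its width determines which actions count as safe and how large feedback gains have to be.

Capone, Lederer and Hirche (2022) showed how to retain the probability guarantee when the lengthscales are unknown. They place a hyperprior on the lengthscales, find a box that carries most of the posterior mass, and use the posterior variance at the lower corner of that box. Because the box is learned from data, it can be much smaller than the support of the hyperprior. Its mass is a high-dimensional integral, for which they suggest Markov chain Monte Carlo (MCMC), Laplace's method or expectation propagation.

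This leaves open how narrow a valid bound can be made with a reasonable amount of computation. Difficult instances of likelihood maximization would not settle the question. The data are assumed to follow the model, rare failures are allowed, and a good bound might be obtained without locating the lengthscales at all.

**Related work.** Beckers et al. (2018) and Fiedler et al. (2021) bound the error of a misspecified GP when the extent of the misspecification is known. Lübsen and Eichler (2025) apply the credible-region approach to multi-task models, and Capone et al. (2023) calibrate the posterior variance on held-out data.

The difficulties of hyperparameter learning have mostly been studied from a statistical viewpoint. Results include Cramér–Rao bounds for prediction (Wågberg et al., 2017), ill-posedness of maximum likelihood (Karvonen and Oates, 2023), and lengthscales that the training covariance cannot distinguish (Tang et al., 2026). In our example, the data contain enough information for a narrow bound.

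The closest computational results derive hardness of sparse principal component and submatrix detection from planted clique (Berthet and Rigollet, 2013; Ma and Wu, 2015). There, the signal is assumed to become sparser as the problem grows. We have to work with one fixed hyperprior, and we need hardness of prediction rather than detection.

We borrow two techniques. The conversion of edges into Gaussian measurements follows Ma and Wu (2015), Hajek et al. (2015) and Brennan et al. (2018). The replacement of a hard-to-predict variable by a statistically unpredictable one follows Impagliazzo (1995) and Vadhan and Zheng (2012). Hu and Vadhan (2025) give general versions of this replacement, and Marcussen et al. (2024) use the idea for repeated samples.

**Our contribution.** We construct measurement inputs for which a bound of the form used by Capone et al. (2022) is valid and shrinks polynomially. For the same inputs, we prove under the planted clique conjecture that no polynomial-time method improves on the prior bound by any constant factor. The result holds for every positive noise variance and a broad class of hyperpriors, including the uniform distribution on $[1,1.01]$. Thus, knowing every lengthscale to within one percent does not remove the obstacle. We are not aware of an earlier average-case computational lower bound for this problem.

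## 2. Gaussian Processes

In this section, we fix the regression model and specify which methods count as efficient.

We use the Gaussian kernel

$$k_{\boldsymbol\vartheta}(\mathbf x,\mathbf x')=\exp\Big(-\frac12\sum_{i=1}^d\frac{(x_i-x_i')^2}{\vartheta_i^2}\Big),\qquad \boldsymbol\vartheta\in(0,\infty)^d .$$

The lengthscales $\vartheta_1,\dots,\vartheta_d$ are drawn independently from a known hyperprior $\pi$. Given $\boldsymbol\vartheta$, the function $f$ is a zero-mean GP with kernel $k_{\boldsymbol\vartheta}$. The vector $\mathbf y$ consists of the values of $f$ at $N$ fixed inputs, perturbed by independent normal noise of known variance $\sigma_n^2>0$. The posterior mean and variance are

$$\mu_{\boldsymbol\vartheta}(\mathbf x)=\mathbf k_{\boldsymbol\vartheta}(\mathbf x)^\top(\mathbf K_{\boldsymbol\vartheta}+\sigma_n^2\mathbf I)^{-1}\mathbf y,\qquad \sigma^2_{\boldsymbol\vartheta}(\mathbf x)=1-\mathbf k_{\boldsymbol\vartheta}(\mathbf x)^\top(\mathbf K_{\boldsymbol\vartheta}+\sigma_n^2\mathbf I)^{-1}\mathbf k_{\boldsymbol\vartheta}(\mathbf x).$$

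Here $\mathbf K_{\boldsymbol\vartheta}$ is the kernel matrix of the inputs, and $\mathbf k_{\boldsymbol\vartheta}(\mathbf x)$ lists their kernel values with $\mathbf x$. Probabilities refer to the joint law of $\boldsymbol\vartheta$, $f$ and the noise. Inequalities between vectors are componentwise. We write $\tau^2=1+\sigma_n^2$ and $\Phi(s)=\mathrm P(|Z|\le s)$ for a standard normal $Z$.

### 2.1. Bounding Hyperparameters

Capone et al. (2022) choose $\boldsymbol\vartheta'\le\boldsymbol\vartheta_0\le\boldsymbol\vartheta''$ such that the box $[\boldsymbol\vartheta',\boldsymbol\vartheta'']$ has posterior mass at least $1-\delta$. Their error bound is

$$|f(\mathbf x)-\mu_{\boldsymbol\vartheta_0}(\mathbf x)|\le\bar\beta^{1/2}\sigma_{\boldsymbol\vartheta'}(\mathbf x).\tag{1}$$

Their theory uses a large $\bar\beta$, and their experiments use a constant. We compare (1) with the *prior bound* $|f(\mathbf x)|\le\Phi^{-1}(1-\rho)$, which holds at any fixed input with probability $1-\rho$ and requires no data.

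### 2.2. Efficient Methods

An *efficient method* is a family of Boolean circuits of size polynomial in $N$. It reads the measurements in fixed-point form, with polynomially many digits, and returns fixed-point numbers. This includes all polynomial-time algorithms. It also allows unlimited precomputation based on the inputs and the hyperprior, as in a pretrained inference network. Our estimates are uniform over circuits of a given size, so they extend to randomized methods by averaging.

## 3. Lower Bounds for Unknown Hyperparameters

We now state our assumptions, construct the measurement inputs, and present the results. All proofs are given in the appendix.

**Assumption 3.1 (Hyperprior).** The distribution $\pi$ is not a point mass. If $a_0\ge0$ denotes the essential infimum of $\vartheta_1^{-2}$, then for every $\zeta>0$,

$$\lim_{x\downarrow0}\;x^\zeta\log \mathrm P(\vartheta_1^{-2}\le a_0+x)=0 .$$

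This asks that the longest lengthscales are not extremely rare. It holds for uniform, log-uniform, log-normal, inverse-gamma and half-Cauchy distributions, and for every distribution with finite support and at least two atoms.

**Assumption 3.2 (Planted clique).** Let $\mathcal G(\nu)$ be the uniform distribution on graphs with $\nu$ vertices. Let $\mathcal G(\nu,\kappa)$ be obtained from it by turning $\kappa$ random vertices into a clique. For every $\zeta>0$, there is no sequence of polynomial-size circuits, with $\nu\to\infty$ and $\kappa\le\nu^{1/2-\zeta}$, whose acceptance probability tends to one under $\mathcal G(\nu,\kappa)$ and to zero under $\mathcal G(\nu)$.

This is the circuit form of the usual conjecture for the problem studied by Jerrum (1992). Known polynomial-time algorithms require $\kappa$ of order $\sqrt\nu$ (Alon et al., 1998).

Our construction rests on the following observation. Along a block of $r$ coordinates, the kernel behaves like a multiple of a rare Bernoulli variable, up to small powers of the success probability.

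**Lemma 3.3.** Let Assumption 3.1 hold and fix $\eta\in(0,1/100)$. There are constants $t,\lambda,\lambda'>0$ with the following property. Define

$$p=e^{-\lambda r},\qquad \alpha=e^{-\lambda' r},\qquad u_i=e^{-t/\vartheta_i^2},\qquad U=u_1\cdots u_r .$$

Then, for all large $r$:

1. $\mathrm P(U>\alpha)\le\alpha^2p^4$;
2. $\mathrm P(U\ge\alpha p^4)\le p$;
3. $\mathrm P(\alpha p^\eta\le U\le\alpha\text{ and }\min_iu_i\ge p^\eta)\ge p^{1+\eta}$.

If $\pi$ has unbounded support, one can take $\lambda'\le\eta\lambda$.

We call a block *long* if it satisfies the event in part 3.

### 3.1. Choosing the Measurement Inputs

With the constants of Lemma 3.3, set

$$m=\lceil p^{-1-11\eta}\rceil,\qquad M=\lfloor\alpha^{-2}p^{-2+14\eta}\rfloor,\qquad R=\lfloor\alpha^{-4}r^{-6}\rfloor .$$

We use $M$ *groups*, each consisting of $m$ disjoint blocks of $r$ coordinates. Let $B_{j,v}$ be block $v$ of group $j$, and put $U_{j,v}=\prod_{i\in B_{j,v}}u_i$.

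Let $\mathbf b_{j,v}$ equal $\sqrt{2t}$ on $B_{j,v}$ and zero elsewhere. For $i\in B_{j,v}$, let $\mathbf b^i_{j,v}$ be the same vector with entry $i$ raised to $2\sqrt t$. We also write $\mathbf b^0_{j,v}=\mathbf b_{j,v}$ and $u_0=1$.

The test input is $\mathbf 0$. There are two kinds of measurement inputs.

- **Probes.** For each group $j$, we measure once at $\mathbf b_{j,1}$.
- **Pairs.** For each group $j$, each ordered pair $v\ne w$ and each $i\in B_{j,v}\cup\{0\}$, we measure at $R$ pairs of inputs of the form $\mathbf z$ and $\mathbf z+\mathbf b^i_{j,v}+\mathbf b_{j,w}$.

Each of the $N_0=Mm(m-1)(r+1)R$ pairs has its own *address* $\mathbf z$. To provide these, we add $\lceil\log_2(N_0+1)\rceil$ address blocks of $r^2$ coordinates each. An address is a nonzero binary vector that is constant on each address block and zero elsewhere. The probes and the test input have address zero.

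All inputs lie in a cube of fixed side length. For large $r$, the total $N=M+2N_0$ satisfies

$$d\le N\le\alpha^{-6}p^{-4-8\eta}.\tag{2}$$

All limits below are taken as $r\to\infty$, with $\pi$, $\sigma_n$ and $\eta$ fixed.

### 3.2. Bounds With and Without Computational Constraints

Without a limit on computation, these data support a narrow bound.

**Theorem 3.4.** Let Assumption 3.1 hold. There are $c>0$ and data-dependent vectors $\boldsymbol\vartheta'\le\boldsymbol\vartheta_0\le\boldsymbol\vartheta''$ such that

$$\mathrm P\big(\boldsymbol\vartheta'\le\boldsymbol\vartheta\le\boldsymbol\vartheta''\ \text{ and }\ \sigma_{\boldsymbol\vartheta'}(\mathbf 0)\le N^{-c}\big)\to1$$

and, for every $\beta>0$,

$$\mathrm P\big(|f(\mathbf 0)-\mu_{\boldsymbol\vartheta_0}(\mathbf 0)|\le\beta^{1/2}\sigma_{\boldsymbol\vartheta'}(\mathbf 0)\big)\ge\Phi(\beta^{1/2})-o(1).$$

If $\pi$ has unbounded support, every $c<1/8$ is attained for sufficiently small $\eta$.

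By Markov's inequality, the posterior mass of this box tends to one in probability. It is therefore an admissible box for (1), and (1) holds at the test input with a constant scaling factor.

Our main result is that none of this improvement over the prior is available to efficient methods.

**Theorem 3.5.** Let Assumptions 3.1 and 3.2 hold. For every efficient method that returns a prediction $\hat\mu$ and an error bound $\hat s\ge0$,

$$\mathrm P\big(|f(\mathbf 0)-\hat\mu|\le\hat s\big)\le\Phi(\mathrm E\hat s)+o(1).$$

In particular, if the bound holds with probability at least $1-\rho$ for a fixed $\rho\in(0,1)$, then

$$\mathrm E\hat s\ge\Phi^{-1}(1-\rho)-o(1).$$

The prior bound attains equality, so the constant is optimal. The same obstacle applies to the bounding hyperparameters themselves, regardless of the mean and scaling factor they are later combined with.

**Theorem 3.6.** Let Assumptions 3.1 and 3.2 hold. For every efficient method that returns lengthscales $\hat{\boldsymbol\vartheta}$ and every $\zeta\in(0,1)$,

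$$\mathrm P\big(\hat{\boldsymbol\vartheta}\le\boldsymbol\vartheta\ \text{ and }\ \sigma_{\hat{\boldsymbol\vartheta}}(\mathbf 0)\le1-\zeta\big)\to0 .$$

**Remark 3.7.** Theorem 3.5 only requires validity at one input and on average over the data. It therefore applies to uniform error bounds on any domain containing $\mathbf 0$, and to bounds that are valid conditionally on each data set. Taking $\hat s$ constant and applying Fatou's lemma also gives $\mathrm E(f(\mathbf 0)-\hat\mu)^2\ge1-o(1)$. Asymptotically, no efficient predictor beats the constant zero.

### 3.3. Discussion

The mechanism can be seen by ignoring factors of order $p^{\pm O(\eta)}$. A fraction $p$ of the probes lie along long blocks and have covariance $\alpha$ with $f(\mathbf 0)$. If these probes can be identified, they contribute a posterior precision of $\alpha^2Mp\approx1/p$. If all probes must be weighted equally, they contribute only $\alpha^2Mp^2$, and $M$ is chosen just small enough for this to vanish.

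The pairs reveal which blocks are long, because two measurements are noticeably correlated only if both blocks are long. This information takes the form of a planted clique in each group. Exhaustive search recovers it, whereas an efficient method cannot.

Consequently, any polynomial-time implementation of Laplace's method, expectation propagation or MCMC faces a dichotomy on these data. With probability tending to one, its box either misses the true lengthscales or has a lower corner with essentially the prior variance at the test input. This also affects control laws whose gains are proportional to the error bound, such as that of Capone et al. (2022).

The gap cannot exceed order $\sqrt N$, since $\sigma^2_{\boldsymbol\vartheta}\ge\sigma_n^2/(N+\sigma_n^2)$ for all inputs; see (5). Its polynomial order is thus the right one, although we do not determine the best exponent. For bounded hyperpriors our exponent is small.

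The results are asymptotic and concern constructed inputs of growing dimension. They do not imply that approximate inference fails in low dimension or on a particular benchmark.

## 4. Conclusion

Under the planted clique conjecture, polynomial-time error bounds for GPs with unknown lengthscales cannot be guaranteed to improve on the prior, even when a credible box certifies a polynomially small error. This holds in a correctly specified model with a fixed product hyperprior. A general guarantee of validity, narrowness and efficiency must therefore restrict the measurement inputs, the dimension or the hyperprior. It remains open whether similar gaps occur for random inputs, for Matérn kernels, or for light-tailed hyperpriors such as the gamma distribution.

## References

Alon, N., Krivelevich, M., and Sudakov, B. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

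Beckers, T., Umlauft, J., and Hirche, S. Mean square prediction error of misspecified Gaussian process models. *CDC*, 2018.

Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

Brennan, M., Bresler, G., and Huleihel, W. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

Capone, A., Lederer, A., and Hirche, S. Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications. *ICML*, 2022. arXiv:2109.02606.

Capone, A., Pleiss, G., and Hirche, S. Sharp calibrated Gaussian processes. *NeurIPS*, 2023.

Fiedler, C., Scherer, C. W., and Trimpe, S. Practical and rigorous uncertainty bounds for Gaussian process regression. *AAAI*, 2021.

Hajek, B., Wu, Y., and Xu, J. Computational lower bounds for community detection on random graphs. *COLT*, 2015.

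Hu, L. and Vadhan, S. Generalized and unified equivalences between hardness and pseudoentropy. arXiv:2507.05972, 2025.

Impagliazzo, R. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.

Jerrum, M. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 1992.

Karvonen, T. and Oates, C. J. Maximum likelihood estimation in Gaussian process regression is ill-posed. *JMLR*, 2023.

Lederer, A., Umlauft, J., and Hirche, S. Uniform error bounds for Gaussian process regression with application to safe control. *NeurIPS*, 2019.

Lübsen, J. O. and Eichler, A. An analysis of safety guarantees in multi-task Bayesian optimization. arXiv:2503.08555, 2025.

Ma, Z. and Wu, Y. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

Marcussen, C., Putterman, A., and Vadhan, S. Characterizing the distinguishability of product distributions through multicalibration. Preprint, 2024.

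Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. W. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 2012.

Tang, W.-T., Muthyala, M., and Paulson, J. A. Isotropic Gaussian processes improve vanilla Bayesian optimization in high dimensions. arXiv:2610.05780, 2026.

Vadhan, S. and Zheng, C. J. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wågberg, J., Zachariah, D., Schön, T. B., and Stoica, P. Prediction performance after learning in Gaussian process regression. *AISTATS*, 2017.

## A. Proofs

Throughout, $r$ is sufficiently large. Each of $N$, $1/p$ and $1/\alpha$ is of size $e^{\Theta(r)}$, so each is polynomial in the others.

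We first collect some standard tools. Besides the two lemmas below, we use the minimax theorem (Sion, 1958): for a continuous convex–concave function on a product of compact convex sets, minimum and maximum can be exchanged.

**Lemma A.1 (Bernstein's inequality; Vershynin, 2018, Sections 2.7–2.8).** Consider $n$ independent centered bivariate normal pairs whose entries have variance $\tau^2$, and multiply the two entries of each pair. For $0<x\le1$, the average of these products deviates from its mean by more than $x$ with probability at most $2e^{-c_0nx^2}$. The constant $c_0>0$ depends only on $\tau$.

**Lemma A.2.** Let $P$ be the law of finitely many independent centered bivariate normal pairs with correlations $\varrho_e$. Let $Q$ have the same variances and zero correlations, and put $L=dP/dQ$ and $S=\sum_e\varrho_e^2$. If $\omega\ge1$ and $\omega^2S\le1/2$, then

$$\mathrm E_PL^\omega\le e^{2\omega^2S}.$$

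In particular, $S\le1/2$ implies $\chi^2(P\|Q)\le4S$ and $\mathrm{TV}(P,Q)\le\sqrt S$.

*Proof.* Pass to the sum and difference of each standardized pair. Under $P$, this gives

$$\log L=\sum_e\Big[-\tfrac12\log(1-\varrho_e^2)+\tfrac12\varrho_e(g_e^2-g_e'^2)\Big]$$

with independent standard normal $g_e,g_e'$. Hence

$$\mathrm E_PL^\omega=\prod_e(1-\varrho_e^2)^{-\omega/2}(1-\omega^2\varrho_e^2)^{-1/2}.$$

The first claim follows from $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. The others follow from $\chi^2=\mathrm E_PL-1$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

### A.1. Blocks and Decoupling

*Proof of Lemma 3.3.* Put $S_r=\sum_{i\le r}(\vartheta_i^{-2}-a_0)$. For $x>0$, the probability $\mathrm P(S_r\le rx)$ is positive and supermultiplicative in $r$. By Fekete's lemma, the limit

$$I(x)=\lim_{r\to\infty}-r^{-1}\log\mathrm P(S_r\le rx)$$

exists, and $\mathrm P(S_r\le rx)\le e^{-rI(x)}$ for every $r$. The function $I$ is non-increasing. For every $\omega>0$, Chernoff's bound and the case $r=1$ give

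$$-\log\mathrm Ee^{-\omega S_1}-\omega x\le I(x)\le-\log\mathrm P(S_1\le x).\tag{3}$$

Since $\pi$ is not a point mass, the choice $\omega=1$ shows that $I(x_0)>0$ for some $x_0>0$.

Let $H=10/\eta$. Suppose that $I(x)\ge(1+\eta)I(Hx)$ held for all $x=x_0H^{-k}$ with $k\ge1$. Then $I$ would grow at least like a positive power of $1/x$ along this sequence, contradicting (3) and Assumption 3.1. Hence there is an $x$ with

$$\lambda:=I(Hx)>0,\qquad I(x)<(1+\eta)\lambda .$$

Set $t=\eta\lambda/(2x)$. Then

$$e^{-trx}=p^{\eta/2},\qquad e^{-trHx}=p^5,\qquad U=e^{-ta_0r}e^{-tS_r}.$$

If $a_0>0$, take $\alpha=e^{-ta_0r}$, so that $U\le\alpha$ almost surely.

If $a_0=0$, which is the case of unbounded support, then $S_1>0$ almost surely. Taking $\omega=1/x'$ in (3) shows that $I(x')\to\infty$ as $x'\downarrow0$. Choose $x'\le x$ with $I(x')\ge5\lambda$, and take $\alpha=e^{-trx'}\ge p^{\eta/2}$. Then $\mathrm P(U>\alpha)\le p^5\le\alpha^2p^4$. This proves part 1 and the final assertion.

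In both cases, $p^{\eta/2}e^{-ta_0r}\le\alpha\le e^{-ta_0r}$. Therefore $U\ge\alpha p^4$ implies $S_r\le rHx$, which proves part 2.

Finally, $S_r\le rx$ implies $U\ge\alpha p^\eta$ and $u_i\ge e^{-ta_0}p^{\eta/2}\ge p^\eta$ for all $i$. The event in part 3 thus has probability at least $e^{-r(I(x)+o(1))}-p^5\ge p^{1+\eta}$. ∎

We next replace the GP by a *decoupled model*. In this model, the lengthscales of each block $B_{j,v}$ are conditioned on $U_{j,v}\le\alpha$. The blocks remain independent and identically distributed, and parts 2 and 3 of Lemma 3.3 remain true.

Given the lengthscales, the measurement pairs are independent and centered normal, with variances $\tau^2$ and covariance $u_iU_{j,v}U_{j,w}$. We write $G_j$ for all pair measurements of group $j$.

Put $U_j=U_{j,1}$. The value $F=f(\mathbf 0)$ and the probe measurements satisfy

$$y_j=U_jF+(\tau^2-U_j^2)^{1/2}g_j,\qquad j=1,\dots,M,\tag{4}$$

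where $F,g_1,\dots,g_M$ are independent standard normal variables, independent of the lengthscales and pairs. In particular, the $(G_j,U_j)$ are independent and identically distributed.

For arbitrary lengthscales, the posterior of $f(\mathbf 0)$ given only the probes has parameters

$$\tilde\sigma_{\boldsymbol\vartheta}^{-2}=1+\sum_j\frac{U_j(\boldsymbol\vartheta)^2}{\tau^2-U_j(\boldsymbol\vartheta)^2},\qquad \tilde\mu_{\boldsymbol\vartheta}=\tilde\sigma_{\boldsymbol\vartheta}^2\sum_j\frac{U_j(\boldsymbol\vartheta)\,y_j}{\tau^2-U_j(\boldsymbol\vartheta)^2}.$$

**Lemma A.3.** The laws of $(\boldsymbol\vartheta,f(\mathbf 0),\mathbf y)$ in the original and decoupled models have total variation distance $o(1)$. Moreover, with probability tending to one,

$$|\sigma^2_{\hat{\boldsymbol\vartheta}}(\mathbf 0)-\tilde\sigma^2_{\hat{\boldsymbol\vartheta}}|\le1/r\qquad\text{for all }\hat{\boldsymbol\vartheta}\le\boldsymbol\vartheta .$$

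*Proof.* The conditioning changes the law by at most $Mm\alpha^2p^4=o(1)$.

By Chernoff's bound, there is a $c_1>0$ such that, with probability tending to one, each of the $O(r)$ address blocks satisfies $\sum_i\vartheta_i^{-2}\ge2c_1r^2$. On this event, kernel values between inputs with different addresses are at most $e^{-c_1r^2}$, under every $\hat{\boldsymbol\vartheta}\le\boldsymbol\vartheta$. Setting them to zero gives exactly the covariances of the decoupled model.

For a scalar $s$ and a vector $\mathbf v$, we have

$$\operatorname{Var}\big(sf(\mathbf 0)+\mathbf v^\top\mathbf y\mid\boldsymbol\vartheta\big)\ge\big(|s|-\sqrt N\|\mathbf v\|_2\big)_+^2+\sigma_n^2\|\mathbf v\|_2^2\ge\max\Big\{\frac{\sigma_n^2s^2}{N+\sigma_n^2},\ \sigma_n^2\|\mathbf v\|_2^2\Big\}.\tag{5}$$

Thus the inverse covariance matrix of $(f(\mathbf 0),\mathbf y)$ has norm $O(N)$. The perturbation has Frobenius norm $O(Ne^{-c_1r^2})$. The product of these two quantities tends to zero, so the Gaussian Kullback–Leibler formula and Pinsker's inequality give the first claim.

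The second claim follows from the formula for $\sigma^2_{\hat{\boldsymbol\vartheta}}$. The inverse appearing there has norm at most $\sigma_n^{-2}$ both before and after the perturbation, so the variance changes by at most $N^{O(1)}e^{-c_1r^2}$. ∎

From now on, we work in the decoupled model. We omit $j$ when only one group is involved.

### A.2. Existence of a Narrow Bound

**Lemma A.4.** There are functions $u_i'(G)\in[0,1]$, $i\in B_1$, whose product $U'$ satisfies

$$\mathrm P(U'\ge\alpha p^\eta/2)\ge p^{1+\eta}/2,$$

and for which $\mathrm P(u_i'>u_i\text{ for some }i)\le e^{-r^2}$.

*Proof.* Let $Y^i_{vw}$ be the average product of the two measurements over the $R$ pairs of type $(v,w,i)$. Given the lengthscales, its mean is $u_iU_vU_w$. Set

$$\ell=\lceil p^{-9\eta}\rceil,\qquad x=\alpha^2p^{4\eta}.$$

Then $R\ell x^2\ge p^{-\eta}r^{-6}/2$, which exceeds every fixed power of $r$.

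Among the subsets of $\{2,\dots,m\}$ of size $\ell$, let $T$ maximize the average of $Y^0_{vw}$ over distinct $v,w\in T$. Let $Y^i$ and $\bar U$ be the averages of $Y^i_{1w}$ and $U_w$ over $w\in T$.

The choice of $T$ uses no pair involving block 1. By Lemma A.1, conditionally on the lengthscales and $T$,

$$|Y^i-u_iU_1\bar U|\le x\qquad\text{for all }i\in B_1\cup\{0\}\tag{6}$$

holds with probability at least $1-e^{-r^2}$. Define

$$u_i'=\min\Big\{1,\frac{(Y^i-x)_+}{Y^0+x}\Big\},$$

with $u_i'=0$ if the denominator is not positive. Then (6) implies $u_i'\le u_i$, which proves the second claim.

For the first claim, the number of long blocks among $2,\dots,m$ is binomial with mean at least $p^{-10\eta}/2$. It is therefore at least $\ell$ with probability tending to one. Moreover, all averages compared in the definition of $T$ are within $x$ of their means, except with probability

$$2m^\ell e^{-c_0R\ell(\ell-1)x^2}=o(1).$$

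On these two events,

$$\bar U^2\ge\frac1{\ell(\ell-1)}\sum_{v\ne w\in T}U_vU_w\ge\alpha^2p^{2\eta}-2x,$$

so $\bar U\ge\alpha p^\eta/2$.

Independently, block 1 is long with probability at least $p^{1+\eta}$. In that case, $u_iU_1\bar U\ge xp^{-\eta}/2$ for all $i$, and (6) gives

$$u_i'\ge u_i\,\frac{1-4p^\eta}{1+4p^\eta}.$$

Hence $U'\ge(1-8rp^\eta)U_1\ge\alpha p^\eta/2$. ∎

*Proof of Theorem 3.4.* Apply Lemma A.4 in every group, and put $U_j^0=\mathrm E[U_j\mid G_j]\in(0,\alpha]$. Call group $j$ *certified* if

$$U_j'\ge\alpha p^\eta/2\qquad\text{and}\qquad\mathrm P(U_j\ge U_j'\mid G_j)\ge1/2 .$$

By Markov's inequality, the second condition fails with probability at most $2e^{-r^2}$. Groups are therefore certified independently with probability at least $p^{1+\eta}/3$. A certified group satisfies $U_j'/2\le U_j^0$.

Choose a deterministic interval $[\vartheta_-,\vartheta_+]\subset(0,\infty)$ that contains all $d$ lengthscales with probability at least $1-1/r$. Define the three vectors as follows.

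- On $B_{j,1}$ for certified $j$, define $\vartheta_i'$ by $e^{-t/\vartheta_i'^2}=2^{-1/r}u_i'$. Then $U_j(\boldsymbol\vartheta')=U_j'/2$.
- Take all other entries of $\boldsymbol\vartheta'$ below $\vartheta_-$, and small enough that $U_j(\boldsymbol\vartheta')\le U_j^0$ for every $j$.
- Obtain $\boldsymbol\vartheta_0$ by scaling up $\boldsymbol\vartheta'$ on each $B_{j,1}$ until $U_j(\boldsymbol\vartheta_0)=U_j^0$.
- Set $\vartheta_i''=\max\{\vartheta_{0,i},\vartheta_+\}$.

The box misses $\boldsymbol\vartheta$ with probability at most $1/r+Me^{-r^2}=o(1)$.

With probability tending to one, at least $Mp^{1+\eta}/6$ groups are certified. Additional measurements only reduce the variance, so

$$\sigma^{-2}_{\boldsymbol\vartheta'}(\mathbf 0)\ge\tilde\sigma^{-2}_{\boldsymbol\vartheta'}\ge\frac{Mp^{1+\eta}}6\cdot\frac{\alpha^2p^{2\eta}}{16\tau^2}\ge\frac{p^{-1+17\eta}}{200\,\tau^2}.$$

By (2), the first claim holds for every

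$$c<\frac{1-17\eta}{8+16\eta+12\lambda'/\lambda}.$$

If $\lambda'\le\eta\lambda$, the right-hand side tends to $1/8$ as $\eta\to0$.

It remains to verify the error bound. Write $\sigma_0=\tilde\sigma_{\boldsymbol\vartheta_0}\le\tilde\sigma_{\boldsymbol\vartheta'}$ and $\omega_j=U_j^0/(\tau^2-(U_j^0)^2)$. By (4),

$$\frac{F-\tilde\mu_{\boldsymbol\vartheta_0}}{\sigma_0}=\sigma_0\Big(1+\sum_j\omega_j(U_j^0-U_j)\Big)F-\sigma_0\sum_j\omega_j(\tau^2-U_j^2)^{1/2}g_j .$$

The formula for $\sigma_0$ gives $\sigma_0^2\sum_j\omega_j^2\le1/(\tau^2-\alpha^2)$.

Given all pair measurements, the differences $U_j^0-U_j$ are independent, centered and bounded by $\alpha$. The first term thus has conditional second moment at most $\sigma_0^2+\alpha^2/(\tau^2-\alpha^2)$, and tends to zero in probability. Given also $\boldsymbol\vartheta$, the second term is centered normal with variance at most $\tau^2/(\tau^2-\alpha^2)=1+o(1)$.

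Finally, as the address entries of $\boldsymbol\vartheta'$ and $\boldsymbol\vartheta_0$ tend to zero, the posterior at $\mathbf 0$ converges to the posterior given only the probes. Choose these entries, depending on the data, so small that

$$|\mu_{\boldsymbol\vartheta_0}(\mathbf 0)-\tilde\mu_{\boldsymbol\vartheta_0}|\le\sigma_0/r,\qquad\sigma_{\boldsymbol\vartheta'}(\mathbf 0)\ge(1-1/r)\sigma_0 .$$

This proves the second claim. Lemma A.3 transfers both claims to the original model. ∎

### A.3. Hardness Within One Group

Put $W_v=U_v/\alpha\in[0,1]$, $W=W_1$ and $q=p^{2-13\eta}$. The next result says that an efficient predictor reduces the mean squared error for $W$ by at most $q$, relative to predicting zero.

**Lemma A.5.** Let Assumption 3.2 hold. For every $C$ and all large $r$, every circuit $h$ of size at most $N^C$ with values in $[0,1]$ satisfies

$$\mathrm E\big[2h(G)W-h(G)^2\big]\le q .$$

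*Proof.* Suppose that this fails for infinitely many $r$. Writing $\bar q=\mathrm E[hW]$, we then have $\bar q>q/2$ and $\mathrm Eh^2<2\bar q$.

Set $K=\lceil p^{-1+12\eta}\rceil$ and $\nu=2Km$, so that $\nu\asymp p^{-2+\eta}$. We construct a test for graphs on $\nu$ vertices. For now, let each vertex join the planted clique independently with probability $p$, and let $\xi_v$ indicate membership. Split the vertices into halves $V_1,V_2$, each consisting of $K$ groups of $m$ vertices.

*Step 1: converting edges into measurements.* By part 2 of Lemma 3.3, the law of the lengthscales of a block can be written as $p\pi_1+(1-p)\pi_0$, where $U<\alpha p^4$ almost surely under $\pi_0$.

For every vertex, independently draw $\boldsymbol\vartheta^{v,1}\sim\pi_1$ and $\boldsymbol\vartheta^{v,0}\sim\pi_0$. For the analysis, assign the lengthscales $\boldsymbol\vartheta^{v,\xi_v}$ to block $v$. These blocks have the correct joint law and satisfy

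$$W_v\le\xi_v+p^4.\tag{7}$$

Consider two vertices $v,w$ of the same group. Let $P$ be the law of the $2(r+1)R$ measurement pairs belonging to them under the lengthscales $\boldsymbol\vartheta^{v,1},\boldsymbol\vartheta^{w,1}$. In the notation of Lemma A.2,

$$S\le2(r+1)R\alpha^4\le r^{-4}/2 .$$

Taking $\omega=r^2$ gives $P(L>3/2)\le e(2/3)^{r^2}$. The conditional law $P'=P(\,\cdot\mid L\le3/2)$ therefore satisfies $P'\le2Q$.

Draw one sample from $P'$ and one from the probability measure $2Q-P'$, independently for different $\{v,w\}$. Use the first sample if the edge $vw$ is present, and the second otherwise.

Given $\xi$ and all drawn lengthscales, the outputs for different edges are independent. There are two cases.

- If $\xi_v\xi_w=1$, the output has law $P'$. This is within $e(2/3)^{r^2}$ of the correct law.
- Otherwise, the edge is a fair coin and the output has law $Q$. The correct law has $S\le p^8$, so it is within $p^4$ of $Q$.

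Summing over edges, the joint law of the assigned lengthscales and outputs is within $\nu mp^4=O(p^{1-10\eta})$ of that of $2K$ independent groups.

*Step 2: estimating the clique.* The measurements of a group are symmetric in its blocks. Apply $h$ with each block $v$ in the role of block 1, and call the result $h_v$. By Step 1, we may compute probabilities for exact independent groups, at a cost of $o(1)$.

Within a group, $\sum_vW_v$ has mean at most $2mp$ by (7). Chernoff's bound shows that it exceeds $4mp$ with probability at most $e^{-2mp/3}$. Since $mp\ge p^{-11\eta}$, the sum over one group satisfies

$$\mathrm E\Big(\sum_vh_vW_v\Big)^2\le4mp\cdot m\bar q+m^2e^{-2mp/3}\le5m^2p\bar q .$$

For either half $V_b$, the sum $\sum_{v\in V_b}h_vW_v$ has mean

$$\Delta:=Km\bar q\ge p^{-12\eta}/2 .$$

Its variance divided by $\Delta^2$ is at most $5p/(K\bar q)\le10p^\eta$. Also, $\mathrm E\sum_{v\in V_b}h_v^2\le2\Delta$. Chebyshev's inequality, (7) and Markov's inequality now show that, with probability tending to one,

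$$\sum_{v\in V_b}h_v\xi_v\ge\Delta/2,\qquad\sum_{v\in V_b}h_v^2\le r\Delta\qquad(b=1,2).\tag{8}$$

*Step 3: testing on unused edges.* Let $A_{vw}=\pm1$ indicate the presence or absence of an edge. Define

$$T=\sum_{v\in V_1,\,w\in V_2}h_vh_wA_{vw},\qquad\Sigma^2=\sum_{v\in V_1,\,w\in V_2}h_v^2h_w^2 ,$$

and accept if $T>r\Sigma$. None of these edges was used to compute the $h_v$.

Without a planted clique, Chebyshev's inequality bounds the acceptance probability by $r^{-2}$. With a planted clique, condition on $\xi$ and all $h_v$. On the event (8), $T$ has mean at least $\Delta^2/4$ and standard deviation at most $\Sigma\le r\Delta$. Since $\Delta/r^2\to\infty$, the acceptance probability tends to one.

The samples in Step 1 were drawn independently of the graph. By averaging, we can fix them without reducing the difference between the two acceptance probabilities. Only the digits read by $h$ need to be stored, so the test becomes a circuit of size polynomial in $\nu$.

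The clique size is at most $2\nu p$ with probability tending to one. Averaging again, the test succeeds for some fixed size

$$\kappa\le2\nu p=O\big(\nu^{(1-\eta)/(2-\eta)}\big).$$

The exponent is below $1/2$, which contradicts Assumption 3.2. ∎

### A.4. From One Group to the Whole Data Set

A method may process all groups and probes jointly, so Lemma A.5 does not yet bound its performance. To handle this, we replace $W$ by a variable that looks the same to circuits but is unpredictable even with unlimited computation. The following minimax argument is adapted from Vadhan and Zheng (2012).

Let $\varepsilon$ be the power of two in $(1/(2N),1/N]$, so that $\varepsilon\le q/6$. Let $\mathcal W=\{0,\varepsilon,2\varepsilon,\dots,1\}$, and let $W^+$ be $W$ rounded up to this grid.

**Lemma A.6.** Let Assumption 3.2 hold. For every $C$ and all large $r$, there is a random variable $\widetilde W\in\mathcal W$, jointly distributed with $G$, such that:

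1. $\mathrm E\big[\mathrm E[\widetilde W\mid G]^2\big]\le2q$;
2. every circuit of size at most $N^C$ accepts $(G,W^+)$ and $(G,\widetilde W)$ with probabilities differing by at most $\varepsilon$.

*Proof.* Replace $G$ by its polynomially many accessible digits, so that it has finite range. Let $\mathcal T$ be the finite set of tests computed by circuits of size at most $N^C$, together with their negations.

For a conditional law $\mathsf K$ of $\widetilde W$ given $G$ and a function $\psi$ in the convex hull of $\mathcal T$, define

$$\mathcal L(\mathsf K,\psi)=\mathrm E\big[\mathrm E[\widetilde W\mid G]^2\big]+\varepsilon^{-1}\mathrm E\big[\psi(G,W^+)-\psi(G,\widetilde W)\big].$$

This is convex in $\mathsf K$ and affine in $\psi$. It suffices to show that $\min_{\mathsf K}\mathcal L(\mathsf K,\psi)\le2q$ for every $\psi$. The minimax theorem then provides one $\mathsf K$ that works for all $\psi$. Taking $\psi=0$ gives part 1, and taking $\psi\in\mathcal T$ gives part 2.

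Fix $\psi$. By Hoeffding's inequality and a union bound over all inputs, $\psi$ is uniformly within $\varepsilon^2$ of an average $\psi'$ of polynomially many members of $\mathcal T$. Replacing $\psi$ by $\psi'$ changes $\mathcal L$ by at most $2\varepsilon$.

The minimization over $\mathsf K$ can be done separately for each value of $G$. Write $\phi(w)=\psi'(G,w)/\varepsilon$, and note that $x^2=\max_{h\in[0,1]}(2hx-h^2)$ for $x\in[0,1]$. Minimizing over distributions $\mathsf k$ on $\mathcal W$ and applying the minimax theorem again gives

$$\min_{\mathsf k}\big[(\mathrm E_{\mathsf k}w)^2-\mathrm E_{\mathsf k}\phi(w)\big]=\max_{h\in[0,1]}\min_{w\in\mathcal W}\big[2hw-h^2-\phi(w)\big].$$

The inner minimum is 2-Lipschitz in $h$. Restricting $h$ to $\mathcal W$ therefore loses at most $2\varepsilon$. A maximizer $h(G)\in\mathcal W$ can be computed by enumeration, using a circuit of polynomial size.

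Bounding the inner minimum by its value at $w=W^+$ and taking expectations yields

$$\min_{\mathsf K}\mathcal L(\mathsf K,\psi)\le\mathrm E[2hW^+-h^2]+4\varepsilon\le\mathrm E[2hW-h^2]+6\varepsilon\le2q,$$

where the last step uses Lemma A.5. ∎

We now introduce two further models. In both, the $(G_j,w_j)$ are independent and identically distributed, and

$$y_j=\alpha w_jF+(\tau^2-\alpha^2w_j^2)^{1/2}g_j .$$

In the *rounded model*, $w_j$ is $U_j/\alpha$ rounded up to $\mathcal W$. Its Kullback–Leibler divergence from the decoupled model, including the lengthscales, is $O(M\varepsilon^2)=o(1)$. In the *surrogate model*, $(G_j,w_j)$ has the law of $(G,\widetilde W)$.

**Lemma A.7.** Fix $C_1$, and apply Lemma A.6 with a sufficiently large $C$.

1. Consider a test that, for each value of $F$, is a circuit of size at most $N^{C_1}$ acting on $(G_j,w_j,y_j)_{j\le M}$. Its acceptance probabilities in the rounded and surrogate models differ by at most $M\varepsilon=o(1)$.
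2. In the surrogate model, the law of $(F,\mathbf y)$ is within total variation distance $o(1)$ of the product of its two marginals.

*Proof.* For part 1, replace the groups one at a time. At step $j$, fix $F$, the variables $g_1,\dots,g_M$ and all other groups. The digits of $y_j$ then depend only on $w_j$, and can be read from a table with $1+1/\varepsilon$ entries. The test thus becomes a polynomial-size circuit acting on $(G_j,w_j)$. By Lemma A.6, each step changes the acceptance probability by at most $\varepsilon$.

For part 2, put $\bar w_j=\mathrm E[w_j\mid G_j]$. Lemma A.6 gives

$$\alpha^2\,\mathrm E\|\bar{\mathbf w}\|_2^2\le2\alpha^2Mq\le2p^\eta.\tag{9}$$

Let $L_w(F,y)$ be the likelihood ratio of $\mathcal N(\alpha wF,\tau^2-\alpha^2w^2)$ with respect to $\mathcal N(0,\tau^2)$. Take $L^2$ norms with respect to independent $F\sim\mathcal N(0,1)$ and $y\sim\mathcal N(0,\tau^2)$. Lemma A.2 gives $\|L_w-1\|_{L^2}\le2\alpha w$. Averaging over the law of $w_j$ given $G_j$ and using Minkowski's inequality, we obtain

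$$\Big\|\sum_{w\in\mathcal W}\mathrm P(w_j=w\mid G_j)\,L_w-1\Big\|_{L^2}\le2\alpha\bar w_j .$$

Compare the surrogate model with the model in which the probes are replaced by independent $\mathcal N(0,\tau^2)$ variables. Given $F$ and all $G_j$, the probes are independent in both. Since $\mathrm{KL}\le\chi^2$, the divergence between the two laws of $(F,\mathbf y)$ is at most $4\alpha^2\mathrm E\|\bar{\mathbf w}\|_2^2\le8p^\eta$.

In the comparison model, $F$ is independent of all measurements. Pinsker's inequality and the triangle inequality prove part 2. ∎

*Proof of Theorem 3.5.* For each real $z$, the event $|z-\hat\mu|\le\hat s$ is decided by a polynomial-size circuit. Indeed, the outputs lie on a fixed-point grid, so it suffices to store the neighbors of $z$ on that grid.

Let $Z$ be standard normal and independent of everything else. Write $\widetilde{\mathrm P}$ for probabilities in the surrogate model and $\mathrm P$ for those in the original model. Lemmas A.3 and A.7 give

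$$\begin{aligned}\mathrm P(|f(\mathbf 0)-\hat\mu|\le\hat s)&=\widetilde{\mathrm P}(|F-\hat\mu|\le\hat s)+o(1)\\&=\widetilde{\mathrm P}(|Z-\hat\mu|\le\hat s)+o(1)\\&=\mathrm P(|Z-\hat\mu|\le\hat s)+o(1).\end{aligned}$$

In the last line, part 1 of Lemma A.7 is applied for each value of $Z$.

Among intervals of a given length, the centered one has the largest standard normal mass. The last probability is therefore at most $\mathrm E\,\Phi(\hat s)$. Since $\Phi$ is concave on $[0,\infty)$, this is at most $\Phi(\mathrm E\hat s)$. ∎

*Proof of Theorem 3.6.* From $\hat{\boldsymbol\vartheta}$, a polynomial-size circuit computes $\hat w_j\in\mathcal W$ with

$$0\le\min\{1,U_j(\hat{\boldsymbol\vartheta})/\alpha\}-\hat w_j\le2\varepsilon .$$

Work first in the rounded model. Suppose that $\hat{\boldsymbol\vartheta}\le\boldsymbol\vartheta$, that $\sigma_{\hat{\boldsymbol\vartheta}}(\mathbf 0)\le1-\zeta$, and that the variance estimate of Lemma A.3 holds.

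Then $U_j(\hat{\boldsymbol\vartheta})\le U_j\le\alpha$, so $\hat w_j\le w_j$ for every $j$. Since $\tau^2-\alpha^2\ge1$, we also have

$$\sum_jU_j(\hat{\boldsymbol\vartheta})^2\ge\tilde\sigma_{\hat{\boldsymbol\vartheta}}^{-2}-1\ge2\zeta-o(1).$$

As $\varepsilon\sqrt M\to0$, the event

$$\mathcal E=\big\{\hat w_j\le w_j\text{ for all }j,\quad\alpha\|\hat{\mathbf w}\|_2\ge\sqrt\zeta\big\}$$

occurs. This event is decided by a polynomial-size circuit. By Lemmas A.3 and A.7, it suffices to show that $\widetilde{\mathrm P}(\mathcal E)\to0$.

In the surrogate model, with probability tending to one, $|F|\le r$ and $|y_j|\le r$ for all probes. On this event, $|\log L_w(F,y_j)|=O(\alpha r^2)\le\log2$ for all $w$ and $j$. Bayes' rule then gives

$$\mathrm E[w_j\mid F,\mathbf y]\le4\bar w_j .$$

The vector $\hat{\mathbf w}$ is determined by $\mathbf y$, and $\mathcal E$ implies $\sum_j\hat w_jw_j\ge\|\hat{\mathbf w}\|_2^2$. Whenever $\alpha\|\hat{\mathbf w}\|_2\ge\sqrt\zeta$, the inequalities of Markov and Cauchy–Schwarz therefore yield

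$$\widetilde{\mathrm P}(\mathcal E\mid F,\mathbf y)\le\frac{4\sum_j\hat w_j\bar w_j}{\|\hat{\mathbf w}\|_2^2}\le\frac{4\alpha\|\bar{\mathbf w}\|_2}{\sqrt\zeta}.$$

Otherwise, the conditional probability is zero. Taking expectations and using (9), we conclude that

$$\widetilde{\mathrm P}(\mathcal E)\le4\sqrt{2p^\eta/\zeta}+o(1)\to0 .$$

∎
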